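\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{a4wide}
\usepackage{mathpazo}
\usepackage{amssymb, amsmath}
\usepackage{enumitem}
\usepackage{booktabs}
\usepackage{cite}
\usepackage{hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\begin{document}

\title[The additive price of partial resets]{The Additive Price of Partial Resets\\
in Repeated Rent-or-Buy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In repeated rent-or-buy, every call of an LLM agent pays for its history, and a reset of price
$K$ summarizes that history. Schiavo proved that, if a reset removes the whole history and the
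growth is constant on $P$ runs, the threshold rule loses at most $(2P-1)K$ against the optimum
with hindsight, for every horizon. We determine how far a guarantee of this kind extends when a
reset turns a history $x$ into $s(x)$, where $s$ is a nondecreasing contraction with $s(0)=0$.
On sessions with at most $P$ runs and $T>P$ calls, the best possible worst-case loss is
$\lfloor P/2\rfloor Kd\pm O(PK)$, where $d$ is the least number of iterations of $s$ with
$\sum_{n\le T/P}s^d(K/n)\le K$ and the hidden constant depends only on the contraction factor.
The upper bound is deterministic, and the lower bound holds for randomized rules. If a summary
keeps a fraction $\sigma\in(0,1)$ of its input, the leading term is
$\lfloor P/2\rfloor K\log_{1/\sigma}\ln(2T/P)$, so every rule has unbounded loss already on two
runs. A Kraft-type inequality describes the guarantees available when the horizon is unknown. It
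implies that, among concave contractions, only the full reset admits a bound free of the horizon.
\end{abstract}

\keywords{Online algorithms, rent-or-buy, additive guarantees, lower bounds, multislope ski
rental, Kraft inequality, context management}

\maketitle

\section{Introduction}\label{sec:intro}

An LLM agent makes calls $t=1,\dots,T$, and on each of them it pays a \emph{rent} equal to the
size $h_t$ of its history. Between calls the history grows by increments $a_t\ge0$ that the
agent cannot foresee. At any call it may pay $K>0$ for a \emph{reset}, which replaces the
history by a summary. Schiavo \cite{schiavo} studies this problem when a reset removes the whole
history, which corresponds to summaries of a fixed size, and names summaries of variable size
among the things that model omits. Here a reset turns a history of size $x$ into one of size
$s(x)$, for a known map $s$. The basic example is $s(x)=\sigma x$, a summarizer with a fixed
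compression ratio. We keep the other assumptions of \cite{schiavo}: the price is fixed, the
increments do not depend on the resets, and only rents and reset prices are counted. How much of
the theory depends on the reset being exact?

\subsection*{What is known.}
For $s=0$ the problem is a discrete form of dynamic TCP acknowledgment, whose optimal competitive
ratio is $2$ for deterministic algorithms \cite{dooly} and $\frac{e}{e-1}$ for randomized ones
(see \cite{kkr}). Schiavo measures instead the \emph{loss} of a rule, its cost minus that of the
best schedule with hindsight. Suppose that the increments form $P$ \emph{runs}, that is, maximal
constant blocks. Then the threshold rule, which resets when the rent since its last reset reaches
$K$, loses at most $(2P-1)K$, and this coefficient is sharp for that rule
\cite[Theorem~1]{schiavo}. Neither the horizon nor the size of the increments enters the bound.
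We know of no earlier bound on the loss in terms of $P$, upper or lower, for $s\ne0$.

\subsection*{Our result.}
For $0<\gamma<1$, a \emph{$\gamma$-summary map} is a map $s\colon[0,\infty)\to[0,\infty)$ with
\[
 s(0)=0\qquad\text{and}\qquad 0\le s(x)-s(y)\le\gamma\,(x-y)\quad\text{for all }x\ge y\ge0.
\]
A \emph{summary map} is a $\gamma$-summary map for some $\gamma<1$. Let $s^k$ be the $k$-th
iterate of $s$, with $s^0$ the identity. For an integer $N\ge1$, the \emph{depth} of $s$ is
\[
 d_s(N)=\min\Bigl\{k\ge0:\ \sum_{n=1}^{N}s^k\Bigl(\frac Kn\Bigr)\le K\Bigr\}.
\]
This one number determines the best possible loss, up to a constant per run.

\begin{thm}[Main Theorem]\label{thm:main}
For every $\gamma\in(0,1)$ there is a constant $c_\gamma$ with the following property. Let $s$ be
a $\gamma$-summary map, let $K>0$, let $1\le P<T$ be integers, and put $N=\lfloor T/P\rfloor$.
\begin{enumerate}[nosep]
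\item There is a deterministic rule, which depends on $P$ and $T$ only through $N$, whose loss on
      every session with at most $P$ runs and at most $T$ calls is at most
      \[
       \lfloor P/2\rfloor\,d_s(N)\,K+c_\gamma PK.
      \]
\item For every randomized rule, even one designed for the given $P$ and $T$, there is a session
      with at most $P$ runs and at most $T$ calls on which its expected loss is at least
      \[
       \lfloor P/2\rfloor\,d_s(N)\,K-c_\gamma PK.
      \]
\end{enumerate}
\end{thm}

So every second run costs $d_s(N)$ reset prices, and randomization does not change this term. For
$s(x)=\sigma x$ with $0<\sigma<1$, the depth is $\lceil\log_{1/\sigma}H_N\rceil$, where
$H_N=\sum_{n\le N}1/n$. The best possible loss is then
\[
 \Bigl\lfloor\frac P2\Bigr\rfloor\,K\,\log_{1/\sigma}\ln\frac{2T}{P}\ \pm\ O_\sigma(PK).
\]
However small the retained fraction is, no rule has a guarantee in terms of $P$ and $K$ alone.

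\medskip
The depth grows very slowly and we have not optimized $c_\gamma$. The theorem says which
guarantees exist, and is not a numerical estimate for short sessions. For $s=0$ it gives $O(PK)$
and does not improve the coefficient in \cite{schiavo}. The rule in part~(1) uses schedules for
constant growth that come from a compactness argument, and we make no claim about its running
time.

\subsection*{The proof.}
Consider a burst of size $K$ followed by $n$ quiet calls. A schedule that knows $n$ resets until
its history is about $K/n$ and then pays $O(K)$ in rent. A rule that does not know $n$ could keep
its history near $K/n$ at the $n$-th quiet call, but these rents form a harmonic series. Staying
$k$ resets ahead lowers the rents to about $s^k(K/n)$, and the $k$ resets are wasted when the
quiet stretch ends. The depth is the lead that makes the rents affordable. The lower bound turns
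this into an inequality that holds for every randomized rule.

For the upper bound we must handle arbitrary rates. The potentials of \cite{schiavo} lie in
$[0,K]$ because one reset erases any difference between two histories. With partial resets no
such range exists. We use instead the number of resets that one history needs to catch up with
another. A lead built in one run can be reused in the next, so it is charged once for a whole
chain of slow runs. Two charged chains are separated by at least one further run, and this gives
the coefficient $\lfloor P/2\rfloor$.

\subsection*{The rule or the summary?}
For rules that know neither $P$ nor $T$ we describe all guarantees up to a constant. Given a
summary map $s$ and a nondecreasing sequence $(\ell_n)$ of nonnegative integers, a loss of
$(\ell_T+O(1))K$ on two runs is achievable exactly when $\sum_ns^{\ell_n+k}(K/n)$ converges for
some $k$ (Theorem~\ref{thm:kraft}). In particular, a bound free of the horizon exists exactly
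when $\sum_ns^k(K/n)$ converges for some $k$, and the only concave summary map with this property
is $s=0$ (Corollary~\ref{cor:free}). The threshold rule can fail even where such a bound exists
(Proposition~\ref{prop:thr}). Table~\ref{tab:maps} gives examples.

\begin{table}[h]
\centering\small
\caption{Four kinds of summary map. The last two columns say whether the loss is $O(PK)$
uniformly in the horizon. See Section~\ref{sec:which}.}\label{tab:maps}
\begin{tabular}{@{}llll@{}}
\toprule
$s(x)$ & depth $d_s(N)$ & best rule & threshold rule\\
\midrule
$0$ & at most $1$ & yes & yes \cite{schiavo}\\
$x^2/(2K+2x)$ & at most $1$ & yes & no\\
$\sigma x$, \ $0<\sigma<1$ & $\lceil\log_{1/\sigma}H_N\rceil$ & no & no\\
concave, \ $s'(0)=\sigma\in(0,1)$ & $(1+o(1))\log_{1/\sigma}\ln N$ & no & no\\
\bottomrule
\end{tabular}
\end{table}

\subsection*{Related work.}
The model, the parameter $P$ and the idea of comparing with the problems of constant rate come
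from \cite{schiavo}. A burst followed by silence is the instance of ski rental \cite{snoopy}.
With partial resets it becomes, apart from our limit of one reset per call, an instance of
additive multislope ski rental \cite{irani, lotker}. That literature, up to the recent work of
Meng on the non-additive case \cite{meng}, concerns competitive ratios for a single demand.
Harada, Kawase and Sumita \cite{harada} prove additive bounds for TCP acknowledgment against a
finite family of online experts. They pay one acknowledgment to switch between schedules, and
Lemma~\ref{lem:catch} is our substitute for that step. Dance and Silander \cite{dance} study
similar dynamics with fixed parameters, where a costly observation reduces the variance of a
Kalman filter. The form of Theorem~\ref{thm:kraft}, and the iterated logarithms it produces, are
familiar from Kraft's inequality in the coding of integers \cite{elias} and in unbounded search
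\cite{bentleyyao}. We also use two standard devices: splitting a loss into one-step regrets
\cite{kakade, vera}, and taking limits of optimal schedules as the horizon grows \cite{bean}.
For agents, a fixed compression ratio appears in the cost model of \cite[Appendix~D]{lu}, and
the information that one compaction can keep is studied in \cite{tirmazi}. No result of these
papers is needed in our proofs. Section~\ref{sec:model} contains the definitions and tools,
Sections~\ref{sec:upper} and~\ref{sec:lower} prove the two parts of Theorem~\ref{thm:main}, and
Section~\ref{sec:which} treats unknown horizons and the threshold rule.

\subsection*{Disclosure}
This paper was written by a large language model. No proof relies on a computer calculation.

\section{Model and basic facts}\label{sec:model}

Throughout, $\N=\{0,1,2,\dots\}$, $x^+=\max\{x,0\}$, and $s$ is a $\gamma$-summary map. The next
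two definitions are those of \cite{schiavo}, extended to partial resets and to randomized rules.

\begin{defn}[Session, schedule and cost]\label{def:session}
A \textbf{session} $S$ of \textbf{horizon} $T\ge2$ is a sequence of increments
$a_1,\dots,a_{T-1}\ge0$. Call $t\ge2$ has \textbf{rate} $a_{t-1}$, and a \textbf{run} is a maximal
interval of calls in $\{2,\dots,T\}$ with the same rate. A \textbf{schedule} is a vector
$r\in\{0,1\}^T$, and it \textbf{resets} at call $t$ if $r_t=1$. Its \textbf{history} starts at
$h_1=0$. Its \textbf{carry} after call $t$ is $s(h_t)$ if $r_t=1$ and $h_t$ otherwise, and
$h_{t+1}$ is this carry plus $a_t$. Call $t$ costs $c_t(r)=r_tK+h_t$, and
$C_r(S)=\sum_{t=1}^Tc_t(r)$.
\end{defn}

\begin{defn}[Rule and loss]\label{def:rule}
A (deterministic) \textbf{rule} chooses each $r_t$ as a function of $a_1,\dots,a_{t-1}$. If it
produces $r$ on $S$, its \textbf{loss} is $C_r(S)-\min_{r'}C_{r'}(S)$. A \textbf{randomized rule}
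is a probability distribution over rules. The session is fixed before the rule is drawn.
\end{defn}

Dividing the increments by $K$ and replacing $s$ by $x\mapsto s(Kx)/K$ turns the problem into one
with price $1$, divides all costs by $K$ and preserves the depth. Also, $\gamma$ may be increased
freely. So up to the end of Section~\ref{sec:lower}, and in the proofs of
Section~\ref{sec:which}, we assume
\[
 K=1,\qquad \gamma=1-\frac1B\quad\text{for an integer }B\ge2.
\]
Unless stated otherwise, the constants in $O(\cdot)$ depend on $B$ only.

\begin{lem}\label{lem:iter}
Let $x,a,c\ge0$ and $k,q\in\N$.
\begin{enumerate}[nosep]
\item The map $s^k$ is nondecreasing, $s^k(x)\le\gamma^kx$, and $s^k(x+a)\le s^k(x)+a$.
\item If $q\ge Bc$, then $\gamma^q\le\frac1{1+c}$.
\item If $z$ is obtained from $x$ by $k$ resets and by increments of total size $a$, in any
      order, then $s^k(x+a)\le z\le s^k(x)+a$.
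\end{enumerate}
\end{lem}

\begin{proof}
(1) The map $s^k$ is nondecreasing and $\gamma^k$-Lipschitz, and it fixes $0$.

(2) Since $\gamma^{-1}\ge1+\frac1B$, we have $\gamma^{-q}\ge1+\frac qB$.

(3) By (1), postponing a reset past an increment cannot increase the result. So the result is
least when all resets come last, and greatest when they all come first.
\end{proof}

Fix a session. Let $V_t(x)$ be the least cost of calls $t,\dots,T$ when the history at call $t$
is $x$. Decisions that attain it form an \textbf{optimal continuation} from $x$. With the
conventions $a_T=0$ and $V_{T+1}=0$, for $t\le T$ we have
\begin{equation}\label{eq:bellman}
 V_t(x)=x+\min\bigl\{V_{t+1}(x+a_t),\ 1+V_{t+1}(s(x)+a_t)\bigr\}.
\end{equation}
By induction, $V_t(x)$ and $V_t(x)-x$ are nondecreasing in $x$ for $t\le T$.

\begin{lem}[Catching up]\label{lem:catch}
Let $t\le T+1$, $x,y\ge0$ and $k\in\N$. If $s^k(x)\le y$, then
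\[
 V_t(x)\le V_t(y)+k+B\,(x-y)^+.
\]
\end{lem}

\begin{proof}
We use backward induction on $t$. The claim is clear if $t=T+1$ or $x\le y$. Otherwise $k\ge1$.
From $x$ we reset and reach $x'=s(x)+a_t$. Let $y'$ be the history reached from $y$ by an optimal
decision. If that decision is a reset, then $s^k(x')\le s^{k+1}(x)+a_t\le s(y)+a_t=y'$. If it is
not, we have paid one extra reset, and $s^{k-1}(x')\le s^k(x)+a_t\le y+a_t=y'$. In both cases
$x'-y'\le s(x)-s(y)\le\gamma(x-y)$. Hence
\[
 V_t(x)-V_t(y)\le(x-y)+k+B\gamma\,(x-y)=k+B\,(x-y).\qedhere
\]
\end{proof}

The \textbf{regret} of a schedule $r$ at call $t$ is
\[
 \rho_t=c_t(r)+V_{t+1}(h_{t+1})-V_t(h_t)\ge0.
\]
For a set $I$ of calls, let $\rho(I)$ and $c_r(I)$ be the sums of $\rho_t$ and of $c_t(r)$ over
$I$. The regrets telescope, so their total is the loss of $r$. More generally, let
$[t,u)=\{t,\dots,u-1\}$, and let $r'$ be an optimal continuation from $h_t$, with histories $h'$.
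Then
\begin{equation}\label{eq:block}
 \rho([t,u))=c_r([t,u))-c_{r'}([t,u))+V_u(h_u)-V_u(h'_u).
\end{equation}

\begin{lem}\label{lem:call}
Let $r$ be a schedule and $t\le T$.
\begin{enumerate}[nosep]
\item If $r_t=1$ then $\rho_t\le1$, and if $r_t=0$ then $\rho_t\le Bh_t$. So
      $\rho_t\le B\,c_t(r)$.
\item If $t<T$ and the history at call $t$ exceeds $B$, then resetting is the only optimal
      decision.
\end{enumerate}
\end{lem}

\begin{proof}
Let $h$ be the history and $\Delta=V_{t+1}(h+a_t)-V_{t+1}(s(h)+a_t)$. By \eqref{eq:bellman}, the
regret is $(1-\Delta)^+$ for a reset and $(\Delta-1)^+$ otherwise. Monotonicity and
Lemma~\ref{lem:catch} with $k=1$ give $0\le\Delta\le1+Bh$, which proves (1). If $t<T$, then
$V_{t+1}(x)-x$ is nondecreasing, so $\Delta\ge h-s(h)\ge h/B$. This proves (2).
\end{proof}

\section{The upper bound}\label{sec:upper}

This section proves Theorem~\ref{thm:main}(1). We build one rule for each sequence
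$(\ell_n)_{n\ge1}$ in $\N$ that satisfies
\begin{equation}\label{eq:kraft}
 \sum_{n\ge1}p_n\le1,\qquad\text{where }p_n=s^{\ell_n}(1/n).
\end{equation}
The number $\ell_n$ is the lead, counted in resets, that the rule aims for after $n$ slow calls.

\medskip
For a rate $0<\alpha\le1$ put $L=\lceil\alpha^{-1/2}\rceil$ and $\mu=\alpha L$. Thus $\mu$ is the
growth during $L$ calls, and
\begin{equation}\label{eq:scale}
 1\le\mu L\le4,\qquad \mu\le2.
\end{equation}
For $\alpha=0$ put $L=\infty$ and $\mu=0$. The rate will always be clear from the context.

\medskip
Let $\alpha,x\ge0$. For each $M\ge1$, take an optimal sequence of decisions for $M$ calls that
start from history $x$ and have all increments equal to $\alpha$. By a diagonal argument, a
subsequence of these sequences converges entry by entry. Fix such a limit and call it the
\textbf{steady plan} for $(\alpha,x)$. Each of its prefixes extends to an optimal sequence for
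arbitrarily large $M$.

\begin{defn}[Descent rule]\label{def:descent}
The rule does not reset at call $1$. On a run of rate $\alpha>1$ it follows the steady plan for
$\alpha$ and the history at the first call of the run. On a run of rate $\alpha\le1$ it goes
through three stages, and abandons them when the run ends. Put $G=2B+3$.
\begin{enumerate}[nosep]
\item \textbf{Drain.} Reset at every call, as long as the history exceeds $G$.
\item \textbf{Descent.} Consider the first call of the run with history at most $G$. If this
      history is at most $(B+1)\mu$, skip this stage. Otherwise the stage starts at this call and
      lasts $L$ calls. At its $n$-th call, reset if and only if the history exceeds
      \[
       \theta_n=\max\{(B+1)\mu,\ p_n\}.
      \]
\item \textbf{Steady stage.} Follow the steady plan for $\alpha$ and the current history.
\end{enumerate}
\end{defn}

At call $t$ the rate $a_{t-1}$ is known, so this is a rule. We first show that following a steady
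plan has bounded regret, whatever the session does afterwards.

\begin{lem}\label{lem:steady}
Let $I=\{t,\dots,v\}$ be an interval of calls of rate $\alpha$, on which a schedule $r$ follows
the steady plan for $(\alpha,h_t)$. Let $c\ge0$, and suppose that $\alpha>1$, or that
$\alpha\le1$ and $h_t\le c\mu$. Then $\rho(I)$ is at most a constant that depends only on $B$
and $c$.
\end{lem}

\begin{proof}
In this proof $O(1)$ may depend on $c$. If $\alpha=0$, then $h_t=0$, the plan never resets, and
$\rho(I)=0$ by Lemma~\ref{lem:call}(1). Let $\alpha>0$.

Take an auxiliary session with all increments equal to $\alpha$, in which the decisions of $r$ on
$I$ begin an optimal continuation from $h_t$ at call $t$. We choose its horizon larger than $v$,
and larger than $v+L$ if $\alpha\le1$. Let $U$ be its value function. Let $r'$ be an optimal
continuation from $h_t$ in the true session, with histories $h'$. The two sessions share
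$a_t,\dots,a_{v-1}$. So for $t\le u\le v$ we have
$c_r([t,u))+U_u(h_u)\le c_{r'}([t,u))+U_u(h'_u)$, and \eqref{eq:block} gives
\begin{equation}\label{eq:two}
 \rho([t,u))\le\bigl(U_u(h'_u)-U_u(h_u)\bigr)+\bigl(V_u(h_u)-V_u(h'_u)\bigr).
\end{equation}

\medskip
\noindent\emph{Step 1: the case $\alpha>1$.}
By Lemma~\ref{lem:call}(2), on calls $t,\dots,v-1$ each of $r$ and $r'$ resets whenever its
history exceeds $B$. We claim that $|h_u-h'_u|\le B$ on $I$. The difference starts at $0$, and its
absolute value does not grow when the two decisions agree. If a history $x$ is reset while the
other history $y$ is not, then $y\le B$, so $-B\le s(x)-y\le x-y\le B$. This proves the claim.

Both $h_v$ and $h'_v$ are at least $\alpha>1$, so each is at most $1+B$ times the other. By
Lemma~\ref{lem:iter}(2) and Lemma~\ref{lem:catch} with $k=B^2$, each bracket of \eqref{eq:two}
with $u=v$ is at most $2B^2$. Since $v$ is not the last call of the auxiliary session, $r$ resets
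at call $v$ if $h_v>B$. So $\rho_v\le B^2$ by Lemma~\ref{lem:call}(1). From now on
$0<\alpha\le1$.

\medskip
\noindent\emph{Step 2: both histories stay at most $c'\mu$ on $I$, where $c'=c+B+1$.}
We write the argument for $r$. It uses only optimality in one of the two sessions, so it applies
to $r'$ as well. Let $h_w$ be the largest history on $I$. If $w<t+L$, then $h_w\le(c+1)\mu$.
Otherwise consider the calls $w-L,\dots,w-1$. If one of them is a reset, then
$h_w\le\gamma h_w+\mu$, so $h_w\le B\mu$. If none is, an added reset at call $w-L$ would lower
each of the next $L$ rents by at least $h_{w-L}/B$ and would raise no rent. By optimality
$h_{w-L}\le B/L\le B\mu$, so $h_w\le(B+1)\mu$.

\medskip
\noindent\emph{Step 3: a history of this size is worth $O(1)$.}
Let $W$ be the value function of any session with $a_u=\dots=a_{u+L-1}=\alpha$. We show that
\begin{equation}\label{eq:flat}
 0\le W_u(y)-W_u(0)\le O(1)\qquad\text{for }0\le y\le(c'+2)\mu.
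\end{equation}
Suppose that an optimal continuation from $0$ makes $k$ resets on $[u,u+L)$ and has history $z$
at call $u+L$. Then $W_u(0)\ge k+W_{u+L}(z)$, and $z\ge s^k(\mu)$ by Lemma~\ref{lem:iter}(3).
From $y$, make no reset on these calls. This costs at most $L(c'+3)\mu=O(1)$ and leads to
$y+\mu\le(c'+3)\mu$. With $q=\lceil B(c'+2)\rceil$, Lemma~\ref{lem:iter}(2) gives
$s^{k+q}(y+\mu)\le s^k(\mu)\le z$. Since $\mu\le2$, Lemma~\ref{lem:catch} gives
$W_{u+L}(y+\mu)\le W_{u+L}(z)+k+O(1)$, and \eqref{eq:flat} follows.

\medskip
\noindent\emph{Step 4: split $I$ at $u=\max\{t,v-L\}$.}
If $u>t$, then $a_u,\dots,a_{u+L-1}$ equal $\alpha$ in both sessions. So \eqref{eq:two},
Step~2 and \eqref{eq:flat} give $\rho([t,u))=O(1)$. At most $L+1$ calls of $I$ remain. In the
auxiliary session, compare $r$ with making no reset on them. Since $r$ is optimal there,
\[
 c_r([u,v+1))\le(L+1)(c'+1)\mu+U_{v+1}\bigl((c'+2)\mu\bigr)-U_{v+1}(0)=O(1)
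\]
by \eqref{eq:scale} and \eqref{eq:flat}. Lemma~\ref{lem:call}(1) bounds the regret of these calls
by $B$ times their cost.
\end{proof}

We turn to the descents. A descent is \textbf{complete} if it has all its $L$ calls. A descent at
rate $0$ is never complete.

\begin{lem}\label{lem:rent}
Put $R=B(G+4B+7)$. Every descent has the following properties.
\begin{enumerate}[nosep]
\item The carry after each of its calls is at most $G-1$.
\item Its total rent is at most $R$.
\item If a steady stage follows it in the same run, that stage starts from a history of at most
      $(R+1)\mu$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) The first history is at most $G$. From such a history a reset leaves at most
$\gamma G\le G-1$, and a call without a reset leaves at most $\theta_n\le2B+2=G-1$. As
$\alpha\le1$, the next history in the descent is again at most $G$.

(2) If the $n$-th history of the descent is $x$, the next is at most $\gamma x+\theta_n+\alpha$.
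By \eqref{eq:kraft} and \eqref{eq:scale}, the terms $\theta_n+\alpha$ of a descent add up to at
most $4(B+1)+1+2$. So the total rent $X$ satisfies $X\le G+\gamma X+4B+7$, that is, $X\le R$.

(3) The descent is complete, so one of its histories is at most $R/L\le R\mu$. At most $L$
increments arrive between that call and the first call of the steady stage.
\end{proof}

It remains to pay for the resets made in descents. A \textbf{chain} is a maximal interval of
calls that all belong to descents, so it consists of the descents of consecutive runs. A chain is
\textbf{finished} if its last descent is complete, and \textbf{cut} otherwise.

\begin{lem}\label{lem:chain}
Let $I$ be a chain that consists of $m$ descents.
\begin{enumerate}[nosep]
\item $\rho(I)\le\ell_n+O(m)$ for some $n\ge1$ that is at most the length of one of these
      descents.
\item If $I$ is finished, then $\rho(I)=O(m)$.
\end{enumerate}
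\end{lem}

\begin{proof}
Let $y$ be the carry with which the rule enters $I$. Define levels $y_i=s^i(y)$ for $i\ge0$ and
$y_i=\gamma^iy$ for $i<0$. Then
\[
 s(y_i)\le y_{i+1}\le\gamma y_i\qquad\text{for all }i\in\Z.
\]

\medskip
\noindent\emph{Step 1: the growth during a descent undoes at most one reset.}
Suppose that the rule enters a descent with a carry of at most $y_i$. Let $z$ be a history or
carry that occurs in this descent after exactly $g$ of its resets. The descent receives growth at
most $\mu$ in all, so
\[
 z\le y_{i+g}+\mu
\]
by Lemma~\ref{lem:iter}(3). If $g\ge1$, the $g$-th reset was made at a history that exceeds
$(B+1)\mu$ and, by the same bound, is at most $y_{i+g-1}+\mu$. If $g=0$, the first history of the
descent exceeds $(B+1)\mu$ and is at most $y_i+\mu\le y_{i-1}+\mu$. In both cases
$B\mu\le y_{i+g-1}$, and therefore
\[
 z\le\gamma y_{i+g-1}+\tfrac1B\,y_{i+g-1}=y_{i+g-1}.
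\]
By induction over the descents of $I$, every history or carry $z$ that occurs in $I$ after
exactly $g$ resets of the chain satisfies
\begin{equation}\label{eq:level}
 z\le y_{g-m}.
\end{equation}

\medskip
\noindent\emph{Step 2: compare with an optimal continuation.}
Write $I=[t,u)$, and let $r'$ be an optimal continuation from $h_t$. Let the rule make $j$ resets
on $I$ and leave the carry $e$. Let $r'$ make $k$ resets on $I$ and leave the carry $o$. By
Lemma~\ref{lem:iter}(3), $o$ and all histories of $r'$ on $I$ are at least $y_k$. So $r'$ pays at
least $k+|I|\,y_k$ on $I$, while the rule pays at most $j+mR$.

Put $q=(k-j+m)^+$. By \eqref{eq:level}, $s^q(e)\le y_{j-m+q}\le y_k\le o$. Adding the increment
$a_{u-1}$ gives $s^q(h_u)\le h'_u$, and $h_u-h'_u\le e\le G$. So Lemma~\ref{lem:catch} and
\eqref{eq:block} yield
\begin{equation}\label{eq:chain}
 \rho(I)\le j-k+q-|I|\,y_k+mR+BG=\max\{j-k,\ m\}-|I|\,y_k+O(m).
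\end{equation}
If $j=0$, this proves both claims, with $n=1$. Assume $j\ge1$.

\medskip
\noindent\emph{Step 3: a continuation that saves many resets pays for them in rent.}
We show that, for integers $\ell\ge0$ and $1\le n\le|I|$,
\begin{equation}\label{eq:lead}
 y_{j-m-1}>s^{\ell}(1/n)\quad\Longrightarrow\quad\rho(I)\le\ell+O(m).
\end{equation}
Put $w=j-m-1-\ell-k$. If $w<0$, then $j-k\le\ell+m$, and \eqref{eq:chain} suffices. If $w\ge0$,
then $y_{j-m-1}=s^\ell(y_{k+w})$, so the hypothesis forces $y_{k+w}>1/n$. Hence
$|I|\,y_k\ge n\gamma^{-w}y_{k+w}>\gamma^{-w}$, and
\[
 j-k-|I|\,y_k\le\ell+m+1+(w-\gamma^{-w}).
\]
The last bracket is bounded above by a constant that depends only on $B$. With \eqref{eq:chain},
this proves \eqref{eq:lead}.

\medskip
\noindent\emph{Step 4: choose $\ell$ and $n$.}
Suppose that the last reset of the chain is made at the $n$-th call of its descent. The history
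there exceeds $p_n=s^{\ell_n}(1/n)$ and is at most $y_{j-1-m}$ by \eqref{eq:level}. So
\eqref{eq:lead} gives (1).

Now let $I$ be finished, and let $L$ and $\mu$ refer to its last descent, so that $L\le|I|$. If
that descent contains a reset, let $z$ be the history at its last reset. Otherwise let $z$ be its
first history. In both cases $z>(B+1)\mu>1/L$, and $z\le y_{j-m-1}$ by \eqref{eq:level}. So
\eqref{eq:lead} with $\ell=0$ and $n=L$ gives (2).
\end{proof}

\begin{prop}\label{prop:upper}
Let $(\ell_n)$ satisfy \eqref{eq:kraft}. On every session with $P$ runs, the descent rule loses
at most
\[
 \ell_{n_1}+\dots+\ell_{n_b}+O(P),
\]
where $0\le b\le\lfloor P/2\rfloor$ and $n_1,\dots,n_b\ge1$ are at most the lengths of $b$
distinct descents. In particular, $n_1+\dots+n_b$ is at most the horizon.
\end{prop}

\begin{proof}
We add up the regrets. Call $1$ has none. By Lemma~\ref{lem:call}, a call in a drain has none,
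unless it is the last call of the session, where the regret is at most $1$. In each run, the
calls that follow a steady plan have regret $O(1)$. This is Lemma~\ref{lem:steady} with $c=R+1$,
whose hypothesis holds by Lemma~\ref{lem:rent}(3) after a descent, and because $R\ge B$ when the
descent is skipped. There are at most $P$ descents. So by Lemma~\ref{lem:chain} the chains
contribute $O(P)$, plus one term $\ell_n$ for each cut chain.

We count the cut chains. Number the runs $1,\dots,P$. A cut chain ends at the last call of some
run $i$, and this run has a descent. Run $1$ has no descent: if its rate $\alpha$ is at most $1$,
its first history is $\alpha\le\mu$. So $i\ge2$. Run $i+1$, if it exists, has no descent either.
This is clear if its rate exceeds $1$. Otherwise its first history is at most $G$ by
Lemma~\ref{lem:rent}(1), so a descent would start at its first call and would prolong the chain.
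Hence the indices $i$ form a subset of $\{2,\dots,P\}$ with no two consecutive elements, and
there are at most $\lfloor P/2\rfloor$ of them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(1)]
Write $d=d_s(N)$ and take $\ell_n=d+B^2+\lfloor n/N\rfloor$. By Lemma~\ref{lem:iter} and the
definition of the depth,
\[
 \sum_{n\ge1}s^{\ell_n}(1/n)
 \le\gamma^{B^2}\Bigl(\sum_{n\le N}s^d(1/n)+\sum_{n>N}\frac{\gamma^{\lfloor n/N\rfloor}}{N}\Bigr)
 \le\frac1{1+B}\Bigl(1+\sum_{j\ge1}\gamma^j\Bigr)=\frac B{1+B}.
\]
So \eqref{eq:kraft} holds, and Proposition~\ref{prop:upper} bounds the loss by
$\lfloor P/2\rfloor(d+B^2)+T/N+O(P)$. Since $T/P\ge1$, we have $N\ge T/(2P)$, so $T/N\le2P$.
\end{proof}

\section{The lower bound}\label{sec:lower}

This section proves Theorem~\ref{thm:main}(2). The sessions alternate between bursts and quiet
stretches, and each quiet stretch ends at a moment when the rule, in expectation, has overpaid.

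\medskip
Fix an integer $N\ge1$ and a rate $0\le\delta\le N^{-2}$. The reader may take $\delta=0$, since
positive values are needed only in Remark~\ref{rem:rate}. For $1\le n\le N$, an \textbf{episode}
of length $n$ is a call of rate $1$ followed by $n-1$ calls of rate $\delta$. Put
\[
 x_j=s^j(1),\qquad i_n=\min\{i\in\N:\ x_i\le1/n\}.
\]
Either $i_n=0$ and $n=1$, or $x_{i_n-1}>1/n$. In both cases
\begin{equation}\label{eq:in}
 x_{i_n}\ge s(1/n).
\end{equation}
The first lemma says that, with hindsight, an episode costs at most $i_n+O(1)$.

\begin{lem}\label{lem:offline}
Suppose that calls $2,\dots,T$ of a session are split into episodes. Then some schedule pays
nothing at call $1$ and at most $i_n+4B^2+2$ on each episode, where $n$ is the length of that
episode.
\end{lem}

\begin{proof}
Reset at the first $\min\{n,\ i_n+2B^2\}$ calls of each episode of length $n$. The increments
$\delta$ of the episode add up to at most $1/n$. By induction, every episode starts with a
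history of at most $2B$: its first call is a reset, so it leaves a carry of at most
$2B\gamma+1=2B-1$.

After $j$ resets in the episode, the history is at most $s^j(2B)+1/n$. The terms $1/n$ contribute
at most $1$ to the rent. On the reset calls, the terms $s^j(2B)$ add up to at most $2B^2$. On
each other call the term is $s^{i_n+2B^2}(2B)\le s^{i_n}(1)\le1/n$, by Lemma~\ref{lem:iter}(2).
So the rent is at most $2B^2+2$.
\end{proof}

The second lemma says that no rule stays close to $i_n$ for all $n$ at once.

\begin{lem}[Kraft inequality]\label{lem:kraft}
Fix a randomized rule and any initial sequence of increments, possibly empty, and continue it
with an episode of length $N$. Let $A_n$ be the expected cost of the rule on the first $n$ calls
of this episode. If $\ell_1,\dots,\ell_N\in\N$ satisfy $A_n\le i_n+\ell_n$ for all $n\le N$, then
\[
 \sum_{n=1}^Ns^{\ell_n+B^2+1}(1/n)\le1.
\]
\end{lem}

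\begin{proof}
Let $J_n$ be the random number of resets on the first $n-1$ calls of the episode. The first
history of the episode is at least $1$, so by Lemma~\ref{lem:iter}(3) the $n$-th is at least
$x_{J_n}$. Put $z_n=\E\,x_{J_n}$ and $Z_n=z_1+\dots+z_n$, with $Z_0=0$. Counting resets and rents
gives $\E J_n+Z_n\le A_n\le i_n+\ell_n$. As $i_n+\ell_n$ is an integer,
\begin{equation}\label{eq:budget}
 j_n+\lfloor Z_n\rfloor\le i_n+\ell_n,\qquad\text{where }j_n=\lceil\E J_n\rceil.
\end{equation}

The sequence $(x_j)$ is nonincreasing. It is also convex, because
\[
 x_{j+1}-x_{j+2}=s(x_j)-s(x_{j+1})\le x_j-x_{j+1}.
\]
Jensen's inequality for its piecewise linear extension therefore gives $z_n\ge x_{j_n}$. Now use
\eqref{eq:in}, \eqref{eq:budget} and Lemma~\ref{lem:iter}(1), in this order:
\[
 s^{\ell_n+1}(1/n)\le x_{i_n+\ell_n}\le x_{j_n+\lfloor Z_n\rfloor}
 \le\gamma^{\lfloor Z_n\rfloor}x_{j_n}\le\gamma^{\lfloor Z_n\rfloor}z_n
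 \le\int_{Z_{n-1}}^{Z_n}\gamma^{\lfloor\zeta\rfloor}\,d\zeta.
\]
Summing over $n$ gives
\[
 \sum_{n=1}^Ns^{\ell_n+1}(1/n)\le\int_0^\infty\gamma^{\lfloor\zeta\rfloor}\,d\zeta=B.
\]
By Lemma~\ref{lem:iter}, $B^2$ further iterations of $s$ divide each term by at least $1+B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(2)]
Put $b=\lfloor P/2\rfloor$ and $\ell=d_s(N)-B^2-2$. We find a session on which the expected loss
is at least $b\,(d_s(N)-5B^2-4)$. Losses are nonnegative, so we may assume $b\ge1$ and
$\ell\ge0$.

We choose $b$ episodes in turn. Given the earlier ones, define $A_1,\dots,A_N$ as in
Lemma~\ref{lem:kraft}. If $A_n\le i_n+\ell$ held for all $n\le N$, the lemma would give
$d_s(N)\le\ell+B^2+1=d_s(N)-1$. So $A_n>i_n+\ell$ for some $n\le N$, and we give the next episode
this length. The decisions of the rule on these $n$ calls do not depend on later increments, so
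its expected cost on the episode is $A_n$ however the session continues. The choice of $n$ uses
only the distribution of the rule, so the session is fixed in advance.

The session has at most $2b\le P$ runs, and its horizon is at most $1+bN\le1+T/2\le T$. On each
episode, the expected cost of the rule exceeds the cost of the schedule of
Lemma~\ref{lem:offline} by more than $\ell-4B^2-2=d_s(N)-5B^2-4$.
\end{proof}

\begin{rem}[A minimum rate in place of a horizon]\label{rem:rate}
The effect does not depend on rates equal to zero. Fix an integer $N\ge1$, and consider the
sessions with at most $P$ runs, any horizon, and all rates at least $K/N^2$. On this class the
best worst-case loss, deterministic or randomized, is again
$\lfloor P/2\rfloor d_s(N)K\pm O(PK)$. For the lower bound take $\delta=N^{-2}$ in the proof
above. For the upper bound use the rule from the proof of Theorem~\ref{thm:main}(1). Its descents
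now have at most $L\le N$ calls, so each term $\ell_{n_i}$ in Proposition~\ref{prop:upper} is at
most $d_s(N)+B^2+1$.
\end{rem}

\section{The rule or the summary?}\label{sec:which}

The rule in Theorem~\ref{thm:main} is tuned to $T/P$, whereas the threshold rule needs no such
information. This section describes what a rule can guarantee without it. It then separates the
summary maps for which every rule has unbounded loss from some for which only the choice of rule
is at fault.

\subsection{Unknown horizon: a convergence test}

\begin{thm}[Achievable guarantees]\label{thm:kraft}
Let $s$ be a summary map, let $K>0$, and let $(\ell_n)_{n\ge1}$ be a nondecreasing sequence in
$\N$. The following are equivalent.
\begin{enumerate}[nosep]
\item There is $k\in\N$ with $\sum_{n\ge1}s^{\ell_n+k}(K/n)<\infty$.
\item There are a deterministic rule and a constant $c$ such that, for all $P$ and $T$, the loss
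      on every session with $P$ runs and horizon $T$ is at most
      $(\lfloor P/2\rfloor\ell_T+cP)K$.
\item There are a randomized rule and a constant $c$ such that, for all $T$, the expected loss on
      every session with at most two runs and horizon $T$ is at most $(\ell_T+c)K$.
\end{enumerate}
\end{thm}

\begin{proof}
Assume (1). Increasing $k$ by one multiplies the sum by at most $\gamma$, so for large $k$ the
sequence $(\ell_n+k)$ satisfies \eqref{eq:kraft}. Proposition~\ref{prop:upper} then gives (2),
since $\ell_{n_i}\le\ell_T$. Clearly (2) implies (3).

Assume (3), with $c\in\N$. Apply it to the session that consists of call $1$ and one episode of
length $n$ with $\delta=0$. By Lemma~\ref{lem:offline},
\[
 A_n\le i_n+\ell_{n+1}+c+4B^2+2\qquad\text{for all }n\ge1.
\]
Put $k=c+5B^2+3$. Lemma~\ref{lem:kraft}, applied for every $N$, gives
$\sum_{n\ge1}s^{\ell_{n+1}+k}(1/n)\le1$. Replacing $1/n$ by $1/(n+1)$ does not increase any term,
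so (1) holds.
\end{proof}

\begin{cor}[Bounds free of the horizon]\label{cor:free}
Let $s$ be a summary map and $K>0$.
\begin{enumerate}[nosep]
\item If $\sum_ns^k(K/n)<\infty$ for some $k$, then there are a deterministic rule and a constant
      $c$ such that the loss on every session with $P$ runs is at most $cPK$. Otherwise every
      randomized rule has unbounded expected loss on sessions with at most two runs.
\item If $s$ is concave and not identically zero, then the second case holds. Moreover
      $\sigma=s'(0)$ lies in $(0,1)$, and $d_s(N)=(1+o(1))\log_{1/\sigma}\ln N$ as $N\to\infty$.
\end{enumerate}
\end{cor}

\begin{proof}
(1) This is Theorem~\ref{thm:kraft} with $\ell_n=0$.

(2) By concavity $s(x)\le\sigma x$, so $0<\sigma\le\gamma$ and
$d_s(N)\le\lceil\log_{1/\sigma}H_N\rceil$. Let $0<\beta<\sigma$. There is $n_0$ with
$s(x)\ge\beta x$ on $[0,1/n_0]$, and $s$ maps this interval into itself. So
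$s^k(1/n)\ge\beta^k/n$ for all $k$ and all $n\ge n_0$. Hence all the series in (1) diverge, and
\[
 d_s(N)\ge\log_{1/\beta}\sum_{n=n_0}^N\frac1n\qquad\text{for }N\ge n_0.
\]
Let $N\to\infty$ and then $\beta\to\sigma$.
\end{proof}

\begin{rem}[Proportional summaries]\label{rem:prop}
Let $s(x)=\sigma x$ with $0<\sigma<1$. The test of Theorem~\ref{thm:kraft} then reads
$\sum_n\sigma^{\ell_n}/n<\infty$. For $\tau\ge0$, the sequence
\[
 \ell_n=\bigl\lceil\log_{1/\sigma}\ln(n+16)+\tau\log_{1/\sigma}\ln\ln(n+16)\bigr\rceil
\]
passes it exactly when $\tau>1$. So for each fixed $P\ge2$, one rule that knows neither $P$ nor
$T$ attains the leading term of Theorem~\ref{thm:main} as $T\to\infty$. On two runs, not knowing
$T$ forces a further term of order $\ln\ln\ln T$ for infinitely many horizons.
\end{rem}

\subsection{The threshold rule}

The \textbf{threshold rule} resets at a call if the rents of the calls since its last reset,
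including the current call, add up to at least $K$. This definition from \cite{schiavo} makes
sense for every $s$.

\begin{prop}\label{prop:thr}
Let $s$ be a summary map with $s(x)>0$ for all $x>0$. Then the loss of the threshold rule on
sessions with two runs is unbounded. If $s(x)=\sigma x$, then for every $T\ge2$ it loses at least
$K\log_{1/\sigma}T-O_\sigma(K)$ on some session with at most two runs and at most $T$ calls.
\end{prop}

\begin{proof}
Use the increments $1,0,0,\dots$. After $i$ resets the history is $x_i>0$, and the next reset
comes $\lceil1/x_i\rceil\le2/x_i$ calls later. These calls cost at least $2$, including the
reset. End the session at reset number $j+1$. The rule has then paid at least $2j+2$, and the
number $n$ of calls after the first satisfies
\[
 n\le\sum_{i=0}^j\frac2{x_i}\le\frac2{x_j}\sum_{i=0}^j\gamma^{j-i}\le\frac{2B}{x_j}.
\]
The schedule that resets at the first $j$ of these calls pays at most $j+B+nx_j\le j+3B$. So the
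loss is at least $j+2-3B$. If $s(x)=\sigma x$, the horizon is at most $3B\sigma^{-j}$. For
$T\ge3B$ take $j=\lfloor\log_{1/\sigma}(T/(3B))\rfloor$. For smaller $T$ the claim holds because
losses are nonnegative.
\end{proof}

The map $s(x)=x^2/(2K+2x)$ has derivative in $[0,\frac12]$, and
$\sum_ns(K/n)=\sum_n\frac K{2n(n+1)}=\frac K2$. So for this map the descent rule with $\ell_n=1$
loses $O(PK)$ on every session, while the threshold rule has unbounded loss on two runs.

\begin{rem}[Constant growth]\label{rem:const}
The steady plans in Definition~\ref{def:descent} cannot in general be replaced by the threshold
rule. Take $s(x)=x/2$, $K=3$ and all increments equal to $1$. From a carry $e\in[0,2)$ the
threshold rule resets at the second call, having paid $2e+6$, and leaves $\frac e2+1\in[1,2)$.
So $e$ tends to $2$, and the cost per call tends to $5$. If instead the decisions $1,0,1$ are
repeated, the three rents tend to $\frac83,\frac73,\frac{10}3$, and the cost per call tends to
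$\frac{43}9<5$. Here the threshold rule has a loss linear in $T$ on a single run.
\end{rem}

We leave three questions open. What is the best dependence of $c_\gamma$ on $\gamma$? Can a rule
attain the bound of Theorem~\ref{thm:main}(1) together with a constant competitive ratio and an
efficient implementation? And what replaces the depth for maps that are not contractions, such as
$s(x)=K\ln(1+x/K)$?

\end{document}
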